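# The Implicit Risk Measure of Zeroth-Order Momentum Learning in Risk-Averse Online Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated convex games in which agents with bandit feedback use the zeroth-order momentum method of Wang et al. to reduce the conditional value at risk (CVaR) of their costs. The known guarantee requires the momentum $\beta$ to vanish and the number $n$ of samples per episode to grow. We ask what the method minimizes otherwise. We show that it is no-regret for an explicit coherent risk measure, built from a Bernoulli convolution, which in general is not CVaR. For example, if $n=1$ and $\beta=1/2$, an agent that asks for CVaR at level $2^{-k}$ minimizes exactly the expected maximum of $k+1$ independent costs. We then show that for all $\beta\le 1-\sqrt{n/T}$, the worst-case CVaR regret of the best-tuned method over $T$ episodes has order $T\sqrt{(1-\beta)/n}$, up to a logarithm. Momentum close to one thus improves the known bound by a factor $T^{1/4}$ and gives sub-linear regret from one sample per episode. We illustrate the results on a Cournot game.

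## I. Introduction

In a risk-averse online convex game, each agent repeatedly selects an action and observes only its own random cost. Its objective is the CVaR of this cost, that is, the mean of the worst $\alpha$-fraction of outcomes. One observation says little about the tail of a distribution, and the distribution itself moves as the other agents learn.

The usual remedy is to repeat each action many times. The method in [1] uses about $T^a$ samples per episode, $a\in(0,1)$, and has regret $\tilde{\mathcal O}(T^{1-a/4})$. Later work on non-stationary distributions [2] and delays [3] also relies on growing batches. For a single stationary agent, [4] obtains regret $\tilde{\mathcal O}(T^{3/4})$ from one sample per episode by learning an auxiliary threshold. As noted in [1], that reformulation does not directly control CVaR regret in games.

Most closely related to this paper is the momentum method of Wang, Shen, Bell, Nivison, Zavlanos and Johansson [5]. It averages past empirical distributions with a discount factor $\beta$ and applies residual feedback [6] to the CVaR of this average. The analysis in [5] takes $\beta$ of order $T^{-a/4}$ and recovers the rate known for $\beta=0$. The main experiment, however, uses $\beta=1/2$. This raises a question that seems not to have been asked: *what does the method minimize when the momentum does not vanish?*

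For $\beta=0$ the answer is known. A fixed batch optimizes the expected empirical CVaR, whose worst-case bias has order $n^{-1/2}$ [7]; see [8] for a recent zeroth-order version. It is also known that moving averages can replace large batches in compositional optimization [9], and that quantile tracking can be used to optimize distortion risks [10]. These tracking arguments need the running estimate to become accurate. With constant $\beta$ and $n$ it never does, and it is correlated with the actions of all agents.

In this paper, we identify the objective for every $\beta$ and $n$. It is a spectral risk measure, and in general it differs even from the stationary mean of the method's own CVaR estimate. The main step is to show that the expected update, given the past, is nearly the gradient of a *random* spectral risk measure. Its spectrum depends only on the ranks of recent samples, and the law of these ranks does not depend on the play.

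This also determines what momentum gains. We prove that it multiplies the effective batch size by $1/(1-\beta)$, and that no choice of step size and perturbation size gains more. The number of cost evaluations needed for average regret $\epsilon$ falls from more than $\epsilon^{-8}$ in the bounds of [1], [5] to $\tilde{\mathcal O}(\epsilon^{-4})$.

Section II defines the problem and Section III collects two tools. Section IV identifies the risk measure and bounds the regret. Section V proves the lower bound, Section VI treats a Cournot game, and Section VII concludes.

## II. Problem Definition

There are $N$ agents. Agent $i$ selects $x_i$ from a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$, which has diameter at most $D_x$ and contains a ball of radius $r_0$. At the joint action $x=(x_i,x_{-i})$ it incurs the cost $J_i(x,\xi_i)$. The vector $(\xi_1,\dots,\xi_N)$ is drawn afresh from a fixed distribution at every evaluation. We use the assumptions of [5].

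**Assumption 1.** $J_i(x,\xi_i)$ is convex in $x_i$ for every $\xi_i$, and $|J_i|\le U$.

**Assumption 2.** $J_i(x,\xi_i)$ is $L_0$-Lipschitz in $x$ for every $\xi_i$.

**Assumption 3.** $\mathbb P\{J_i(x,\xi_i)\le z\}$ is $C_0$-Lipschitz in $x$ for every $z$.

For a bounded random variable $Z$, let $q_Z(p)=\inf\{z:\mathbb P(Z>z)\le p\}$ and $\mathrm{CVaR}_\alpha[Z]=\frac1\alpha\int_0^\alpha q_Z(p)\,dp$. Agent $i$ has a risk level $\alpha_i\in(0,1)$ and the objective $C_i(x)=\mathrm{CVaR}_{\alpha_i}[J_i(x,\xi_i)]$.

We study the method of [5] with a constant batch size $n$. Let $\mathcal X_i^\delta$ be the set of points whose closed $\delta$-ball lies in $\mathcal X_i$.

**Algorithm 1** (from [5]). Fix $\beta\in[0,1)$, $\eta,\delta>0$ and $x_{i,1}\in\mathcal X_i^\delta$. In episode $t=1,\dots,T$, every agent $i$ does the following.

1. Draw $u_{i,t}$ independently and uniformly from the unit sphere.
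2. Play $\hat x_{i,t}=x_{i,t}+\delta u_{i,t}$ a total of $n$ times, and form the empirical distribution function $\hat F_{i,t}$ of the $n$ costs.
3. Update
$$
\begin{aligned}
\bar F_{i,t}&=\beta\bar F_{i,t-1}+(1-\beta)\hat F_{i,t},\\
\bar g_{i,t}&=\frac{d_i}{\delta}\big(\mathrm{CVaR}_{\alpha_i}[\bar F_{i,t}]-\mathrm{CVaR}_{\alpha_i}[\bar F_{i,t-1}]\big)u_{i,t},\\
x_{i,t+1}&=\mathcal P_{\mathcal X_i^\delta}(x_{i,t}-\eta\bar g_{i,t}).
\end{aligned}
$$

We set $\bar F_{i,0}=\hat F_{i,1}$, so that $\bar F_{i,1}=\hat F_{i,1}$ as in [5], and $\bar g_{i,1}=0$. The regret of agent $i$ for an objective $O_i$ is
$$
\mathrm R_{O_i}(T)=\sum_{t=1}^T O_i(\hat x_t)-\min_{y\in\mathcal X_i}\sum_{t=1}^T O_i(y,\hat x_{-i,t}).
$$
Our goal is to find an objective for which Algorithm 1 is no-regret with given $\beta$ and $n$, and to determine how $\mathrm R_{C_i}(T)$ depends on these parameters.

## III. Preliminary Results

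We fix an agent $i$ and drop its index when no confusion can arise. Write
$$
h=1-\beta,\qquad \theta=h/n,\qquad \gamma=\eta h,\qquad g_{i,t}=\bar g_{i,t}/h .
$$
Thus $\theta$ is the weight of a new sample, and the step is $-\gamma g_{i,t}$. Let $S_x(z)=\mathbb P\{J_i(x,\xi_i)>z\}$, $\hat S_t=1-\hat F_{i,t}$ and $\bar S_t=1-\bar F_{i,t}$. Let $\mathcal F_t$ be the history of all agents through episode $t$.

Integrals in $z$ are over $[-U,U]$. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $N$, $(d_j,\alpha_j)_{j\le N}$, $U$, $L_0$, $C_0$, $D_x$ and $r_0$. It never depends on $T$, $n$ or $\beta$.

A *spectrum* is a bounded nonincreasing function $w:[0,1]\to[0,\infty)$. For $|Z|\le U$, define
$$
\mathcal R_w[Z]=\int_0^1 w(p)q_Z(p)\,dp=-U\int_0^1w+\int\!\!\int_0^{\mathbb P(Z>z)}w(p)\,dp\,dz. \tag{1}
$$
The second form holds because $q_Z(p)>z$ exactly when $p<\mathbb P(Z>z)$. If $\int w=1$, then $\mathcal R_w$ is a spectral risk measure. It is coherent, that is, monotone, sublinear and translation equivariant [11]. We write $\mathcal R_w(x)=\mathcal R_w[J_i(x,\xi_i)]$.

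**Lemma 1.** Let Assumptions 1–3 hold and let $w,w'$ be spectra. Then $\mathcal R_w(x)$ is convex in $x_i$ and $(L_0\int w)$-Lipschitz in $x$, and $|\mathcal R_w-\mathcal R_{w'}|\le U\int|w-w'|$. Moreover, for every $x_{-i}$ and almost every $x_i$, the following hold for all Borel functions $\chi\ge0$ and all spectra $w$:
$$
\int\chi(S_x(z))\,\|\nabla_iS_x(z)\|\,dz\le L_0\int_0^1\chi(p)\,dp, \tag{2}
$$
$$
\nabla_i\mathcal R_w(x)=\int w(S_x(z))\,\nabla_iS_x(z)\,dz. \tag{3}
$$

*Proof.* The first claims follow from coherence and (1). By Assumption 3 and the theorems of Rademacher and Fubini, for almost every $x_i$ the gradient $\nabla_iS_x(z)$ exists for almost every $z$. Fix such an $x_i$.

If $\|x'-x\|=s$, Assumption 2 gives $S_x(z+L_0s)\le S_{x'}(z)\le S_x(z-L_0s)$. Hence $\|\nabla_iS_x(z)\|\le L_0|S_x'(z)|$ for almost every $z$. For any interval $I$, monotonicity of $S_x$ gives $\int_{\{S_x\in I\}}|S_x'|\,dz\le|I|$. So the image of the measure $|S_x'|\,dz$ under $S_x$ is dominated by Lebesgue measure, which proves (2).

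For (3), differentiate under the integral in (1). The difference quotients are bounded by Assumption 3. The chain rule applies when $w$ is continuous at $S_x(z)$. Applying (2) to the countable set of discontinuities of $w$ shows that $\nabla_iS_x(z)=0$ at almost every other $z$. There the inner integral in (1), a Lipschitz function of $S_x(z)$, also has zero gradient. ∎

The next lemma bounds the movement of a projected stochastic iteration.

**Lemma 2.** Let $x_{t+1}=\mathcal P(x_t+\Delta_t)$ be a projected iteration in a compact convex set, where $x_t$ is $\mathcal F_{t-1}$-measurable and $\Delta_t$ is $\mathcal F_t$-measurable. Suppose that $\|\mathbb E[\Delta_t|\mathcal F_{t-1}]\|\le b$ and $\mathbb E\|\Delta_t\|^2\le s^2$ for $t_0\le t<t_0+k$. Then $D=\max_{0\le j\le k}\|x_{t_0+j}-x_{t_0}\|$ satisfies $\|D\|_{L^2}\lesssim bk+s\sqrt k$.

*Proof.* Since the projection is nonexpansive,
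$$
\|x_{t+1}-x_{t_0}\|^2\le\|x_t-x_{t_0}\|^2+2\langle\Delta_t,x_t-x_{t_0}\rangle+\|\Delta_t\|^2 .
$$
Summing gives $D^2\le2bkD+2\max_j|M_j|+\sum_t\|\Delta_t\|^2$, where the martingale $M$ has increments $\langle\Delta_t-\mathbb E[\Delta_t|\mathcal F_{t-1}],x_t-x_{t_0}\rangle$. Davis' inequality $\mathbb E\max_j|M_j|\lesssim\mathbb E(\sum_j|M_j-M_{j-1}|^2)^{1/2}$ and Cauchy–Schwarz give $\mathbb E\max_j|M_j|\lesssim\|D\|_{L^2}s\sqrt k$. Thus $\|D\|_{L^2}^2\lesssim(bk+s\sqrt k)\|D\|_{L^2}+s^2k$, and the claim follows. ∎

Finally, we record a bound on the gradient estimate. For $t\ge2$ we have $\bar S_{t-1}=\sum_{k=1}^{t-1}\omega_k\hat S_{t-k}$, where $\omega_k=h\beta^{k-1}$ for $k\le t-2$ and $\omega_{t-1}=\beta^{t-2}$. These weights satisfy $\sum\omega_k=1$ and $\sum k\omega_k\le1/h$.

By (1), $\|g_{i,t}\|\le\frac{d_i}{\alpha\delta}\int|\hat S_t-\bar S_{t-1}|\,dz$. By Minkowski's inequality and the fourth moment of the binomial law, $\int|\hat S_t-S_{\hat x_t}|\,dz$ has $L^4$ norm $\lesssim n^{-1/2}$. Therefore, for $j\in\{2,4\}$,
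$$
\|g_{i,t}\|_{L^j}\lesssim\frac1\delta\Big(\frac1{\sqrt n}+\sum_k\omega_k\Big\|\int|S_{\hat x_t}-S_{\hat x_{t-k}}|\,dz\Big\|_{L^j}\Big). \tag{4}
$$
We will combine (4) with the bound $\int|S_x-S_{x'}|\,dz\le\mathbb E|J_i(x,\xi_i)-J_i(x',\xi_i)|$.

## IV. The Risk Measure Learned with Momentum

In this section, we define the implicit risk measure, compute it in several cases, and prove that Algorithm 1 is no-regret for it.

For $p\in[0,1]$, take independent variables $V\sim\mathrm{Unif}[0,1]$, $B_0\sim\mathrm{Bin}(n-1,p)$ and $B_1,B_2,\ldots\sim\mathrm{Bin}(n,p)$. Define
$$
Y_p=\theta\sum_{k\ge1}\beta^{k-1}B_k,\qquad
\kappa(p,y)=\frac1\alpha\,\mathbb P\{\theta(V+B_0)+\beta y<\alpha\}. \tag{5}
$$
For $n=1$, the law of $Y_p$ is a biased Bernoulli convolution [12]. The function $\kappa$ takes values in $[0,1/\alpha]$, is nonincreasing in both arguments, and is $1/(\alpha\theta)$-Lipschitz in $y$. Since $Y_p$ increases stochastically with $p$, the function
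$$
\phi(p)=\mathbb E\,\kappa(p,Y_p)
$$
is a spectrum. We define the **implicit risk measure** and the corresponding objective by
$$
\rho[Z]=\frac{\mathcal R_\phi[Z]}{m},\qquad m=\int_0^1\phi,\qquad \rho_i(x)=\rho[J_i(x,\xi_i)]. \tag{6}
$$

The role of $\kappa$ comes from the following identity. Let $f(s)=\min\{s/\alpha,1\}$. For any function $a$ we have $\frac d{dp}\mathbb E\,a(B_1)=n\,\mathbb E[a(B_0+1)-a(B_0)]$. Also, $f(s+\theta)-f(s)=\frac\theta\alpha\mathbb P\{s+\theta V<\alpha\}$. Hence
$$
\frac{\partial}{\partial p}\,\mathbb E f(\beta y+\theta B_1)=h\,\kappa(p,y). \tag{7}
$$

We first check that $\rho$ is well defined and bound its distance from CVaR.

**Lemma 3.** If $Y\ge0$ and $\mathbb EY=\alpha/4$, then $\mathbb E\kappa(\alpha/4,Y)\ge1/4$. Consequently $m\ge\alpha/16$. Moreover, if $|Z|\le U$, then
$$
|\rho[Z]-\mathrm{CVaR}_\alpha[Z]|\le 8U\sqrt\theta/\alpha .
$$

*Proof.* For $p=\alpha/4$, the variable $\theta B_0+\beta Y$ has mean $(1-\theta)\alpha/4$. It is therefore at most $\alpha/2$ with probability at least $1/2$. Independently, $\theta V<\alpha/2$ with probability at least $\alpha/2$. This proves the first claim, and $m\ge\frac\alpha4\phi(\alpha/4)$ gives the second.

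The variable $X_p=\theta(V+B_0)+\beta Y_p$ has mean $p+\theta(\frac12-p)$ and variance at most $\frac{\theta^2}{12}+\frac{n\theta^2}{4(1-\beta^2)}$. So $\mathbb E(X_p-p)^2\le\theta$. With $w_\alpha=\alpha^{-1}\mathbf 1_{[0,\alpha)}$, Chebyshev's inequality gives
$$
\int_0^1|\phi-w_\alpha|\le\frac1\alpha\int_0^1\min\Big\{1,\frac{\theta}{(p-\alpha)^2}\Big\}dp\le\frac{4\sqrt\theta}\alpha .
$$
The quantity $\int|\phi/m-\phi|=|1-m|$ obeys the same bound, and (1) completes the proof. ∎

**Proposition 1.** Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and write $\phi_\alpha$ for $\phi$ at risk level $\alpha$.

1. If $\beta=0$, then $\rho[Z]$ is the expected empirical CVaR of $Z_1,\dots,Z_n$.
2. If $n=1$ and $\beta\le\min\{\alpha,1-\alpha\}$, then $\rho[Z]=\mathbb EZ+\frac{\beta}{4\alpha-2\beta}\,\mathbb E|Z_1-Z_2|$.
3. If $\beta>0$ and $\alpha\le\theta$, then $\phi_{\beta\alpha}(p)=(1-p)^n\phi_\alpha(p)$.
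4. If $n=1$, $\beta=1/2$ and $\alpha=2^{-k}$ for an integer $k\ge1$, then $\rho[Z]=\mathbb E\max\{Z_1,\dots,Z_{k+1}\}$.

*Proof.* 1) By (7), $\int_0^p\phi=\mathbb Ef(B_1/n)$. Hence $m=1$, and (1) gives the claim.

2) Here $0\le\alpha-\beta Y_p\le\theta$ and $\mathbb EY_p=p$. So $\phi(p)=(\alpha-\beta p)/(\alpha\theta)$ and $\phi(p)/m=1+\frac{\beta}{2\alpha-\beta}(1-2p)$. Now use (1) and $\int S(1-S)\,dz=\frac12\mathbb E|Z_1-Z_2|$, where $S(z)=\mathbb P(Z>z)$.

3) If $\alpha\le\theta$, the event in (5) forces $B_0=0$, so
$$
\phi_\alpha(p)=\frac{(1-p)^{n-1}}{\alpha\theta}\,\mathbb E(\alpha-\beta Y_p)^+ .
$$
Replacing $\alpha$ by $\beta\alpha$ amounts to replacing the last expectation by $\mathbb E(\alpha-Y_p)^+$. Write $Y_p=\theta B_1+\beta Y_p'$, where $Y_p'$ is a copy of $Y_p$ independent of $B_1$. Only $B_1=0$ contributes, so $\mathbb E(\alpha-Y_p)^+=(1-p)^n\,\mathbb E(\alpha-\beta Y_p)^+$.

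4) The computation in 2) gives $\phi_{1/2}=2(1-p)$, and 3) gives $\phi_{2^{-k}}=2(1-p)^k$. Thus $\phi/m$ is the density of the minimum of $k+1$ independent uniform variables. The nonincreasing map $q_Z$ turns this minimum into the maximum of $k+1$ copies of $Z$. ∎

Part 1 recovers the surrogate of [7], [8]. The measure in part 4 is known in finance as MINVAR [13]. It shows that fixed momentum flattens risk aversion: halving $\alpha$ adds only one draw to the maximum.

One might have guessed instead that the objective is the stationary mean of $\mathrm{CVaR}_\alpha[\bar F_{i,t}]$ at a frozen action. In the setting of part 2, $\mathbb Ef(Y_p)=p+\frac\beta\alpha p(1-p)$, so this mean is $\mathbb EZ+\frac\beta{2\alpha}\mathbb E|Z_1-Z_2|$. Its coefficient differs from that of $\rho$ whenever $0<\beta<\alpha$.

We now turn to the algorithm. Let $v$ have independent blocks, with $v_i$ uniform in the unit ball and $v_j$ uniform on the unit sphere for $j\ne i$.

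**Lemma 4.** Let Assumptions 1–3 hold. For any $\eta$, $\delta$ and $t\ge2$,
$$
\Gamma_t:=\mathbb E[g_{i,t}|\mathcal F_{t-1}]=\mathbb E_v\Big[\int\kappa\big(S_x(z),\bar S_{t-1}(z)\big)\nabla_iS_x(z)\,dz\;\Big|_{x=x_t+\delta v}\Big]. \tag{8}
$$
In particular, $\|\Gamma_t\|\le L_0/\alpha$.

*Proof.* Condition on $\mathcal F_{t-1}$ and define the Lipschitz function
$$
\Phi_t(x)=\frac1h\int\mathbb Ef\big(\beta\bar S_{t-1}(z)+\theta\,\mathrm{Bin}(n,S_x(z))\big)\,dz .
$$
By (1) and $\mathbb Eu_{i,t}=0$, we have $\Gamma_t=\frac{d_i}\delta\mathbb E_u[\Phi_t(x_t+\delta u)u_i]$. By the divergence theorem, as in [14], this equals $\mathbb E_v\nabla_i\Phi_t(x_t+\delta v)$. Differentiating under the integral as in Lemma 1 and using (7) gives (8). The norm bound follows from (2). ∎

For the rest of this section, let $T\ge3$, $1\le n\le T$ and $\beta\le1-\sqrt{n/T}$, and select
$$
\delta=\frac{r_0}{(nT)^{1/4}},\qquad\eta=\frac{c_0\,n^{1/4}}{(1-\beta)\,T^{3/4}}, \tag{9}
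$$
where $c_0$ is fixed in the next lemma. With $\varepsilon=(nT)^{-1/4}$ and $G=(T/n)^{1/4}\ge1$, we have
$$
\frac1h\le G^2,\qquad\gamma G^2=c_0\varepsilon,\qquad\frac{c_0}{\gamma}=G\sqrt T=T\varepsilon. \tag{10}
$$

**Lemma 5.** Let Assumptions 1–3 hold. There is $c_0\in(0,1]$, depending only on the problem constants, such that $g_t=(g_{1,t},\dots,g_{N,t})$ satisfies $\|g_t\|_{L^2}\lesssim G$ for all $t$.

*Proof.* We show $\|g_t\|_{L^2}\le AG$ by induction, starting from $g_1=0$. If the bound holds before time $t$, Lemmas 2 and 4 give
$$
\|\hat x_t-\hat x_{t-k}\|_{L^2}\lesssim\varepsilon+\gamma k+\gamma AG\sqrt k .
$$
Insert this into (4), using Assumption 2 and $\sum\omega_k\sqrt k\le h^{-1/2}$. By (10),
$$
\|g_t\|_{L^2}\le\frac{C_1}{\varepsilon}\Big(\frac1{\sqrt n}+\varepsilon+\frac\gamma h+\frac{\gamma AG}{\sqrt h}\Big)\le C_1(3+c_0A)G,
$$
where $C_1$ does not depend on $A$ or $c_0$. Take $A=6C_1$ and $c_0=\min\{1,1/(2C_1)\}$. ∎

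The next lemma is the main step. Let $K=\lceil2h^{-1}\ln T\rceil$ and $I=\{K+2,\dots,T\}$. For $t\in I$, let $D_t=\max_{0\le k\le K}\|x_t-x_{t-k}\|$. We have $\beta^K\le T^{-2}$ and $1/\theta\le T$. Together with (10) and Lemmas 2, 4 and 5, this gives
$$
K\lesssim G^2\ln T,\qquad\tau:=\frac{\beta^K}{\alpha\theta}\lesssim\varepsilon,\qquad\mathbb ED_t\lesssim\gamma K+\gamma G\sqrt K\lesssim\varepsilon\ln T. \tag{11}
$$

**Lemma 6.** Let Assumptions 1–3 hold. After adding independent randomization to the history, there are random spectra $\phi_t\le1/\alpha$, $t\in I$, such that:

1. $\phi_t$ is $\mathcal F_{t-1}$-measurable and independent of $\mathcal F_{t-K-1}$;
2. $\bar\phi=\mathbb E\phi_t$ does not depend on $t$, and $|\bar\phi-\phi|\le\tau$;
3. $\|\Gamma_t-\mathbb E_v\nabla_i\mathcal R_{\phi_t}(x_t+\delta v)\|\lesssim D_t+\varepsilon$ almost surely.

*Proof.* Let $J_t^j$ be the $j$-th cost in episode $t$. Given this cost, draw its rank $W_t^j$ uniformly from $[S_{\hat x_t}(J_t^j),S_{\hat x_t}(J_t^j-)]$ and include it in $\mathcal F_t$. This is the distributional transform [15]. Given $\mathcal F_{t-1}$ and $u_t$, the ranks $W_t^1,\dots,W_t^n$ are independent and uniform on $(0,1)$. Almost surely, for all $z$,
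$$
J_t^j>z\iff W_t^j<S_{\hat x_t}(z). \tag{12}
$$
Define
$$
\tilde Y_t(p)=\theta\sum_{k=1}^K\beta^{k-1}\sum_{j=1}^n\mathbf 1\{W_{t-k}^j<p\},\qquad\phi_t(p)=\kappa(p,\tilde Y_t(p)).
$$
Extend both functions by constants outside $[0,1]$. Then $\phi_t$ is a spectrum and satisfies 1). The variable $\tilde Y_t(p)$ is distributed as the sum of the first $K$ terms of $Y_p$. The remaining terms sum to at most $\beta^K$, which gives 2).

For 3), fix $x=x_t+\delta v$ and $z$. Put $p=S_x(z)$ and $a=C_0(D_t+2\sqrt N\delta)$. Assumption 3 gives $|S_{\hat x_{t-k}}(z)-p|\le a$ for $1\le k\le K$. By (12),
$$
\tilde Y_t(p-a)\le\bar S_{t-1}(z)\le\tilde Y_t(p+a)+\beta^K .
$$
The monotonicity and Lipschitz properties of $\kappa$ now give
$$
\phi_t(p+a)-\tau\le\kappa(p,\bar S_{t-1}(z))\le\phi_t(p-a).
$$
The value $\phi_t(p)$ lies in the same interval. Subtracting (3) from the integral in (8) and applying (2), we bound the norm of the difference by
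$$
L_0\int_0^1\big(\phi_t(p-a)-\phi_t(p+a)+\tau\big)\,dp\le L_0\Big(\frac{2a}\alpha+\tau\Big).
$$
Averaging over $v$ proves 3). ∎

We can now prove the main result. Its second step adapts the time-lag argument used for dependent data in [16].

**Theorem 1.** Let Assumptions 1–3 hold. Let $T\ge3$, $1\le n\le T$ and $0\le\beta\le1-\sqrt{n/T}$. If all agents run Algorithm 1 with the parameters (9), then every agent $i$ satisfies
$$
\mathbb E\big[\mathrm R_{\rho_i}(T)^+\big]\lesssim\frac{T^{3/4}\ln T}{n^{1/4}},\qquad
\mathbb E\big[\mathrm R_{C_i}(T)^+\big]\lesssim T\sqrt{\frac{1-\beta}n}+\frac{T^{3/4}\ln T}{n^{1/4}} .
$$

*Proof.* For $y\in\mathcal X_i^\delta$, let $H_w(x,y)=\mathcal R_w(x)-\mathcal R_w(y,x_{-i})$, which is linear in $w$. For random functions of $y$, write $P\preceq Q$ if $\mathbb E\sup_y(P-Q)^+\lesssim T\varepsilon\ln T$. We prove the five steps of the chain
$$
\begin{aligned}
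\sum_{t=1}^TH_\phi(\hat x_t,y)&\preceq\sum_{t\in I}H_{\bar\phi}(x_{t-K},y)\preceq\sum_{t\in I}H_{\phi_t}(x_{t-K},y)\\
&\preceq\sum_{t\in I}\langle\Gamma_t,x_{i,t}-y\rangle\preceq\sum_{t\in I}\langle g_{i,t},x_{i,t}-y\rangle\preceq0 .
\end{aligned}
$$

*Step 1.* The episodes outside $I$ contribute $\lesssim K\lesssim T\varepsilon\ln T$. We may therefore assume that $I$ is nonempty. For $t\in I$, Lemmas 1 and 6 show that the two summands differ by $\lesssim D_t+\varepsilon$. Apply (11).

*Step 2.* Let $\chi_t(y)=H_{\bar\phi}(x_{t-K},y)-H_{\phi_t}(x_{t-K},y)$. It is $\mathcal F_{t-1}$-measurable, bounded by $4U/\alpha$, and $2L_0/\alpha$-Lipschitz in $y$. Since $x_{t-K}$ is $\mathcal F_{t-K-1}$-measurable, Lemma 6 gives $\mathbb E[\chi_t(y)|\mathcal F_{t-K-1}]=0$. Hence the $\chi_t(y)$ are martingale differences along each residue class modulo $K$.

Take a $1/T$-net of $\mathcal X_i^\delta$ with log-cardinality $\lesssim\ln T$. Azuma's inequality and a union bound over the net, applied in each class, give
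$$
\mathbb E\sup_y\Big|\sum_{t\in I}\chi_t(y)\Big|\lesssim1+K\sqrt{(T/K)\ln T}\lesssim G\sqrt T\ln T=T\varepsilon\ln T .
$$

*Step 3.* For almost every $v$, convexity at $x=x_t+\delta v$ gives
$$
H_{\phi_t}(x,y+\delta v_i)\le\langle\nabla_i\mathcal R_{\phi_t}(x),x_{i,t}-y\rangle .
$$
The left side differs from $H_{\phi_t}(x_{t-K},y)$ by $\lesssim D_t+\varepsilon$. Average over $v$, and use part 3 of Lemma 6 and (11).

*Step 4.* Split $x_{i,t}-y=(x_{i,t}-x_{i,1})+(x_{i,1}-y)$. The vectors $\Gamma_t-g_{i,t}$ are martingale differences. By orthogonality and Lemma 5, both $\sum_I\langle\Gamma_t-g_{i,t},x_{i,t}-x_{i,1}\rangle$ and $\sum_I(\Gamma_t-g_{i,t})$ have $L^2$ norm $\lesssim G\sqrt T=T\varepsilon$.

*Step 5.* Expanding $\|x_{i,t+1}-y\|^2\le\|x_{i,t}-\gamma g_{i,t}-y\|^2$ and telescoping gives
$$
\sum_{t\in I}\langle g_{i,t},x_{i,t}-y\rangle\le\frac{D_x^2}{2\gamma}+\frac\gamma2\sum_{t\in I}\|g_{i,t}\|^2 .
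$$
By Lemma 5 and (10), the right side has expectation $\lesssim T\varepsilon$.

Contracting $\mathcal X_i$ toward the center of its inscribed ball shows that every point of $\mathcal X_i$ is within $\delta D_x/r_0$ of $\mathcal X_i^\delta$. Allowing all $y\in\mathcal X_i$ therefore costs $\lesssim T\varepsilon$ more. Dividing by $m\ge\alpha/16$ proves the first bound. Lemma 3 gives $\mathrm R_{C_i}\le\mathrm R_{\rho_i}+16UT\sqrt\theta/\alpha$, which proves the second. ∎

For any fixed $\beta$ and $n$, Theorem 1 applies to all large $T$, so Algorithm 1 is no-regret for $\rho_i$.

With $n=\lceil T^a\rceil$, which is the order of the sampling budget in [1], [5], the choice $\beta=1-\sqrt{n/T}$ gives CVaR regret $\tilde{\mathcal O}(T^{(3-a)/4})$ in place of $\tilde{\mathcal O}(T^{1-a/4})$. With $n=1$ and $\beta=1-T^{-1/2}$, the regret is $\tilde{\mathcal O}(T^{3/4})$, which is already below the earlier bound for every $a<1$. Note that we bound the expected positive part of the regret, whereas [1], [5] state their bounds with high probability.

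## V. A Matching Lower Bound

In this section, we show that no choice of $\eta$ and $\delta$ improves the dependence on the momentum. Constants here depend only on $\alpha$.

One agent suffices, since further agents can be given no influence on its cost. Let $\mathcal X=[-2,2]$ and choose $x^*\in\{-1,1\}$ with $|x_1-x^*|\ge1$, where $x_1$ is the initial action. Let $0\le\mu\le\min\{n^{-1/2},(1-\alpha)/2\}$ and $0<\lambda\le n^{-1/2}$. With an independent $\zeta\sim\mathrm{Unif}[0,1]$, define
$$
J(x,\xi)=\begin{cases}
12&\text{with probability }\alpha/4,\\
7+\zeta+\lambda|x-x^*|&\text{with probability }3\alpha/4,\\
3+\zeta-x&\text{with probability }\mu,\\
0&\text{otherwise.}
\end{cases} \tag{13}
$$
Assumptions 1–3 hold with $U=12$ and $L_0=C_0=1$. The second case takes values in $[7,11]$ and the third in $[1,6]$. Hence $C(x)=C(x^*)+\frac34\lambda|x-x^*|$. As in the Bernoulli example of [7], the distribution has a gap exactly at level $\alpha$.

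Write the step, its conditional mean, and two scales as
$$
\Delta_t=-\gamma g_t,\qquad b_t=\mathbb E[\Delta_t|\mathcal F_{t-1}],\qquad s=\frac{\gamma}{\delta\sqrt n},\qquad\nu=\gamma(\mu+\lambda).
$$

**Lemma 7.** For $t\ge2$, we have $\mathbb E\Delta_t^2\gtrsim s^2$ and $\mathbb E\Delta_t^4\lesssim s^4$.

*Proof.* For all $x,x'$, we have $\int|S_x-S_{x'}|\,dz\le4(\mu+\lambda)\le8n^{-1/2}$. So (4) gives the fourth moment.

For the second moment, condition on $\mathcal F_{t-1}$ and $u_t$. Then $Q=\mathrm{CVaR}_\alpha[\bar F_t]$ is a symmetric function of $n$ independent, identically distributed costs. Projecting onto sums of functions of one cost gives $\mathrm{Var}\,Q\ge n\,\mathrm{Var}\,\mathbb E[Q|J_t^1]$. By (1) and (5),
$$
\mathbb E[Q|J_t^1]=\mathrm{const}+\theta\int_{-U}^{J_t^1}\kappa\big(S_{\hat x_t}(z),\bar S_{t-1}(z)\big)\,dz .
$$
This function of $J_t^1$ is nondecreasing and rises by $\theta\kappa(\alpha/4,\bar S_{t-1}(11))$ between $11$ and $12$. Thus
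$$
\mathrm{Var}\,Q\ge n\theta^2\,\tfrac\alpha4\big(1-\tfrac\alpha4\big)\,\kappa\big(\alpha/4,\bar S_{t-1}(11)\big)^2 .
$$
Now take expectations. Since $\mathbb E\bar S_{t-1}(11)=\alpha/4$, Lemma 3 and Jensen's inequality give $\mathbb E\Delta_t^2\gtrsim(\eta/\delta)^2n\theta^2=s^2$. ∎

**Lemma 8.** For $t\ge2$, we have $|b_t|\lesssim\nu$. Moreover, there is $c_1>0$ such that the choice $\mu=c_1\sqrt\theta/2$, $\lambda=c_1\mu/4$ is admissible in (13) and gives $\mathbb Eb_t\gtrsim\nu$.

*Proof.* In the integral in (8), the second case of (13) contributes at most $\lambda$ in absolute value. The third contributes $-\mu\int_{3-x}^{4-x}\kappa(S_x(z),\bar S_{t-1}(z))\,dz$. This proves $|b_t|\lesssim\nu$. By monotonicity of $\kappa$, it also gives
$$
b_t\ge\gamma\big(\mu\,\kappa(p,\bar S_{t-1}(0))-\lambda\big),\qquad p=\alpha+\mu. \tag{14}
$$

Whether a cost is positive does not depend on the action. Therefore $\theta B_0+\beta\bar S_{t-1}(0)=\sum_ja_jI_j$, with independent Bernoulli$(p)$ variables $I_j$ and $\sum a_j=1-\theta$. Put $\sigma^2=\sum a_j^2$.

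The $a_j$, together with one more weight $\theta$, are the sample weights in $\bar S_t$. The sum of squares of these weights equals $1/n$ at $t=1$ and evolves by $q\mapsto\beta^2q+n\theta^2$. It never falls below the fixed point $\theta/(1+\beta)$. Hence $\theta+\sigma\ge\sqrt{\theta/2}$.

The centered sum $X=\sum a_j(I_j-p)$ has $\mathbb EX^2\gtrsim\sigma^2$ and $\mathbb EX^4\le3\sigma^4$, uniformly for $p\in[\alpha,(1+\alpha)/2]$. Hölder's inequality gives $\mathbb EX^-=\frac12\mathbb E|X|\gtrsim\sigma$. By the Paley–Zygmund inequality, $\mathbb P\{X\le-c_1\sigma\}\ge c_1$ for a constant $0<c_1\le\min\{\alpha,1-\alpha\}/2$. This is trivial if $\sigma=0$. On this event, if also $V<\alpha/2$, then
$$
\theta V+\sum_ja_jI_j<\alpha+\mu-c_1(\theta+\sigma)<\alpha .
$$
Thus $\mathbb E\kappa(p,\bar S_{t-1}(0))\ge c_1/2$, and (14) gives $\mathbb Eb_t\ge\gamma c_1\mu/4\gtrsim\nu$. ∎

**Theorem 2.** For every $\alpha\in(0,1)$ there is $c>0$ with the following property. For all $T,n\ge1$, $\beta\in[0,1)$, $\eta>0$, $\delta\in(0,2]$ and $x_1\in\mathcal X^\delta$, there is a cost of the form (13) on which Algorithm 1 has
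$$
\mathbb E\,\mathrm R_C(T)\ge c\,\max\Big\{T\sqrt{\frac{1-\beta}n},\;\frac{T^{3/4}}{\sqrt n}\Big\}.
$$

*Proof.* Let $y_t=x_t-x^*$ and $\ell=\frac1T\sum_t\mathbb E|\hat x_t-x^*|$, so that $\mathbb E\mathrm R_C=\frac34\lambda\ell T$. It suffices to prove two claims:

- (A) With $\mu,\lambda$ as in Lemma 8, $\ell\gtrsim1$.
- (B) With $\mu=0$ and $\lambda=n^{-1/2}$, $\ell\gtrsim T^{-1/4}$.

In both cases we may assume that $\ell$ is below a sufficiently small constant. Since $\mathbb E|\hat x_t-x^*|=\mathbb E\max\{|y_t|,\delta\}$, we have
$$
\delta\le\ell,\qquad1\le\sum_t\mathbb E|y_t|\le\ell T .
$$
In particular, $T$ is large and $\mathcal X^\delta\supset[x^*-\frac12,x^*+\frac12]$.

*The steps are small.* If the projection is active at time $t$, then $|y_{t+1}|\ge\frac12$. So we always have $\min\{|\Delta_t|,\frac12\}\le|y_t|+|y_{t+1}|$. By Lemma 7 and Paley–Zygmund, the left side has expectation $\gtrsim\min\{s,1\}$ for $t\ge2$. Averaging over $2\le t<T$ gives $s\lesssim\ell$.

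*The iterate must travel.* Some $t\le\lceil2\ell T\rceil$ has $\mathbb E|y_t|\le\frac12$, whereas $|y_1|\ge1$. Lemma 2 gives $1\lesssim\nu\ell T+s\sqrt{\ell T}$, and hence
$$
(\nu+s^2)\,\ell T\gtrsim1. \tag{15}
$$

*The iterate must stay near $x^*$.* Fix a smooth function $\psi$ supported in $[-\frac12,\frac12]$ with $\psi(0)=0$ and $\psi''(0)=1$. Take $\psi'(0)=1$ in case (A) and $\psi'(0)=0$ in case (B). Because of its support, $\psi(y_{t+1})=\psi(y_t+\Delta_t)$. Taylor's formula, Lemmas 7 and 8, Cauchy–Schwarz and $|y_t|\le3$ give, for $t\ge2$,
$$
\mathbb E[\psi(y_{t+1})-\psi(y_t)]\ge\psi'(0)\,\mathbb Eb_t+\tfrac12\mathbb E\Delta_t^2-C\Big(\nu\,\mathbb E|y_t|+s^2\sqrt{\mathbb E|y_t|}+s^3\Big).
$$
Choose $t_1\in[2,T/3]$ and $t_2\in[2T/3,T]$ at which $\mathbb E|y_t|\lesssim\ell$, and sum over $t_1\le t<t_2$. The left side telescopes to $\lesssim\ell$. Since $s\lesssim\ell$ and $\sum_t\sqrt{\mathbb E|y_t|}\le T\sqrt\ell$, the last two error terms are absorbed by $\frac12\sum_t\mathbb E\Delta_t^2\gtrsim s^2T$. We obtain
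$$
\psi'(0)\,\nu+s^2\lesssim\nu\ell+\ell/T. \tag{16}
$$

In case (A), the term $\nu\ell$ is absorbed as well, so $\nu+s^2\lesssim\ell/T$. Then (15) gives $\ell^2\gtrsim1$.

In case (B), (15) and (16) give $1\lesssim\nu\ell T+\ell^2$, so $\nu\ell T\gtrsim1$. Then (16) reduces to $s^2\lesssim\nu\ell$. Here $s=\nu/\delta\ge\nu/\ell$, so $\nu\lesssim\ell^3$. Therefore $\ell^4T\gtrsim1$. ∎

When $\beta\le1-\sqrt{n/T}$, we have $T^{3/4}n^{-1/4}\le T\sqrt{(1-\beta)/n}$. Theorems 1 and 2 therefore show that, throughout this range, the worst-case CVaR regret of the best-tuned Algorithm 1 is
$$
\tilde\Theta\Big(T\sqrt{(1-\beta)/n}\Big).
$$
For fixed $n$, the best rate over all $\beta$, $\eta$ and $\delta$ is $\tilde\Theta(T^{3/4})$, and attaining it requires $1-\beta=\tilde{\mathcal O}(T^{-1/2})$.

These lower bounds concern Algorithm 1, not all learning rules. For growing $n$, we have not determined the exact rate when $\beta>1-\sqrt{n/T}$.

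## VI. A Cournot Game Example

In this section, we compute the effect of fixed momentum on the two-firm market used in [5]. Its costs can be written as $J_i=1+x_i(x_1+x_2-1.8+\xi_i)$ with $\xi_i\sim\mathrm{Unif}[0,1]$. We take $\mathcal X_i=[0.1,1]$, so that Assumptions 1–3 hold. Both firms use $n=1$, $\beta=1/2$, $\alpha=2^{-k}$ and the parameters (9).

By Proposition 1, $\rho_i(x)$ is obtained from $J_i$ by replacing $\xi_i$ with $r=\frac{k+1}{k+2}$. For $C_i(x)$, the replacement is $r'=1-2^{-k-1}$. The equilibrium output of each firm is thus $x^\circ=(1.8-r)/3$ under $\rho$, and $(1.8-r')/3$ under CVaR.

With $e=x_1+x_2-2x^\circ$, direct expansion gives
$$
\sum_i\big[\rho_i(x)-\rho_i(x^\circ,x_{-i})\big]=e^2 .
$$
Theorem 1 then yields
$$
\frac1T\sum_{t=1}^T\mathbb E\,(\hat x_{1,t}+\hat x_{2,t}-2x^\circ)^2\lesssim T^{-1/4}\ln T .
$$
The market therefore learns the total output of the $\rho$-equilibrium. The following values are computed from these formulas, not simulated.

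| $\alpha$ | Implicit objective | Learned total output | Total output at the CVaR equilibrium |
|---|---|---|---|
| $1/2$ | mean worst of 2 costs | 0.756 | 0.700 |
| $1/4$ | mean worst of 3 costs | 0.700 | 0.617 |
| $1/16$ | mean worst of 5 costs | 0.644 | 0.554 |
| $1/128$ | mean worst of 8 costs | 0.607 | 0.536 |

The excess output causes linear CVaR regret. With $\Lambda=r'-r>0$, the output $x^\circ-\Lambda/2$ is feasible, and
$$
\sum_i\big[C_i(x)-C_i(x^\circ-\Lambda/2,x_{-i})\big]=e^2+\tfrac32\Lambda e+\tfrac12\Lambda^2 .
$$
Hence $\liminf_{T\to\infty}\mathbb E[\mathrm R_{C_1}+\mathrm R_{C_2}]/T\ge\Lambda^2/2$. By Theorem 1, raising $\beta$ to $1-T^{-1/2}$ makes this regret sub-linear without any additional samples.

## VII. Conclusion

We identified the objective of the zeroth-order momentum method for risk-averse online convex games. It is a spectral risk measure determined by the risk level, the momentum and the batch size. Upper and lower bounds showed that momentum $\beta$ is worth a factor $1/(1-\beta)$ in batch size, up to $\beta=1-\sqrt{n/T}$. Fixed momentum with a fixed batch therefore changes the agents' attitude to risk, while momentum close to one lets the same method minimize CVaR from a single sample per episode.
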